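\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zout}{z^{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Optimal Rates for Consensus Planning with Any Mix of\\ Primal, Dual, and Proximal Agents}
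\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In consensus planning, a coordinator minimizes a sum of convex costs held by separate agents. A primal agent returns gradients, a dual agent returns best responses to prices, and a proximal agent returns proximal points. Maggiar, Dicker, and Mahoney gave an algorithm for any mix of these interfaces, proved an $O(1/k)$ rate and a two-step linear rate, and left acceleration for a general mix open. We give an algorithm that uses the same queries and is optimal in both regimes. Under their mild assumptions, objective error and infeasibility are $O(1/k^2)$ as soon as one cost is strongly convex, which is automatic when a dual agent is present. This order is best possible if two or more agents are nonsmooth. If at most one agent is nonsmooth, the algorithm converges linearly, and we determine the \emph{exact} minimax linear rate for every mix of interfaces and all strong convexity and smoothness constants. The rate is the threshold of a matrix inequality with one unknown per agent. Our lower bounds hold for all deterministic protocols that query the agents in parallel rounds.
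\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
Large organizations often divide one planning problem among systems that were built separately. A coordinator then looks for a common plan by exchanging tentative plans and prices with them. Each exchange may require a large simulation or optimization, so the relevant cost is the number of rounds. The coordinator must also accept the interface that each system already has.

\paragraph{Problem.}
Maggiar, Dicker, and Mahoney \cite{MDM} formalized this setting with three interfaces and proposed an algorithm, 3ACP, that handles them together. Their main theorem gives an ergodic $O(1/k)$ rate for objective error and infeasibility when primal agents are smooth and dual agents are strongly convex \cite[Section~4.4]{MDM}. When every cost has both properties, they obtain a contraction over two steps \cite[Section~4.5]{MDM}. If the agents share the same constants, with condition number $\chi$, and are not all proximal, that guarantee needs order $\chi$ rounds per digit. They ask for an acceleration that covers every mix \cite[Section~5.1]{MDM}. We answer this question and the one behind it: for a given collection of agents, how fast can any coordinator be?

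\paragraph{Main contributions.}
We give one algorithm with two parameter schedules. With a varying schedule, it improves $O(1/k)$ to $O(1/k^2)$ whenever some cost is strongly convex (Theorem~\ref{thm:sub}), and its bound on the distance to the optimal plan is matched up to an absolute constant (Theorem~\ref{thm:sublow}). With a constant schedule, it contracts at every step, provided that one cost is strongly convex and all but one are smooth (Theorem~\ref{thm:lin}). It achieves every rate above an explicit threshold $r^*$, and no deterministic protocol achieves a rate below $r^*$ (Theorem~\ref{thm:linlow}). One consequence is that a primal and a dual agent can be coordinated strictly faster than two primal or two dual agents with the same constants.

\section{Background}

\subsection{Consensus Problem}

A set $\cM$ of $M\ge2$ agents holds closed proper convex costs $g_i:\R^n\to\R\cup\{+\infty\}$, and the problem is
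\begin{equation}\label{eq:problem}
\min_{\mathbf{x},z}\ \sum_{i\in\cM}g_i(x_i)\qquad\text{s.t. } x_i=z,\quad i\in\cM .
\end{equation}
We say that $g_i$ has \emph{constants} $0\le\mu_i<\beta_i\le\infty$ if $g_i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex and, when $\beta_i<\infty$, $g_i$ has a $\beta_i$-Lipschitz gradient on $\R^n$. An agent with $\beta_i=\infty$ is called nonsmooth. With the conventions $1/\infty=0$ and $1/0=\infty$, put
\[
m:=\sum_{i\in\cM}\mu_i,\qquad \sigma_i:=\frac1{\beta_i-\mu_i}.
\]

\subsection{Agents}\label{sec:agents}

We use the interfaces of \cite{MDM}.
\begin{description}
\item[Primal Agents ($i\in\cP$):] given $x$, return $\nabla g_i(x)$. Here $\beta_i<\infty$.
\item[Dual Agents ($i\in\cD$):] given $\lambda$, return $\arg\min_x g_i(x)-\ip{\lambda}{x}$. Here $\mu_i>0$.
\item[Proximal Agents ($i\in\cX$):] given $\lambda$, $z$, and $\rho>0$, return $\arg\min_x g_i(x)-\ip{\lambda}{x}+\frac\rho2\|z-x\|^2$.
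\end{description}
We write $\cN:=\cD\cup\cX$. A \emph{$K$-round protocol} is any deterministic procedure that knows the types and constants, sends one query to every agent in each of $K$ rounds, and then outputs a plan $\zout$. The queries of a round may depend arbitrarily on the answers from earlier rounds. This is the communication pattern of 3ACP. In our lower bounds, agents may also report their cost at the plan they were given or have returned.

\subsection{Previous Work}

For one primal agent, the triple momentum method \cite{VFL} has rate $1-\sqrt{\mu/\beta}$, and Drori and Taylor \cite{DT} proved that this rate is optimal. Upadhyaya et al.\ \cite{UTDT} obtain the same rate with an added proximal term, in a model where the proximal call may use the gradient just computed. Giselsson and Boyd \cite{GB} give tight rates and metric selection for Douglas--Rachford splitting. Brice\~no-Arias and Rold\'an \cite{BR} improve Peaceman--Rachford splitting \cite{LM} of two proximal terms by moving strong convexity and smoothness between them. Methods with certified rates can also be synthesized with tools from robust control \cite{OGJ,MSJI}, a viewpoint that guided our design.

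Rates of order $1/k^2$, and linear rates with square-root dependence on condition numbers, are known for several related templates. These include dual proximal gradient methods \cite{BT}, primal--dual splitting with gradient and proximal steps \cite{CP,DEST,CSR,SCR}, and bilinear saddle problems with smooth terms on both sides \cite{THO}. To our knowledge, earlier work gives neither the exact rate for a general mix of interfaces and constants, nor $O(1/k^2)$ objective error and infeasibility for a general mix in which only the dual agents are strongly convex.

Our algorithm combines the reflection of \cite{LM}, a transfer of curvature like that of \cite{BR}, and the extrapolation of Nesterov and G\"uler \cite{N,G}. The inequality that controls the extrapolation is a form of the weighted off-by-one inequality of \cite{LRP}. Our lower bounds use the resisting oracle of \cite{NY} and two kinds of hard function. One is a version of the geometric construction of \cite{DT}. The other adapts the paired coordinates of Woodworth and Srebro \cite{WS}. The new step is to show that whenever the algorithm's parameter condition fails, a certificate of this failure splits, agent by agent, into these two kinds of function and their conjugates.

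\section{Algorithm}

\subsection{Derivation}\label{sec:derivation}

Assume $m>0$. We first remove from each cost the curvature that is known in advance. The following lemma is standard.

\begin{lemma}\label{lem:form}
A function $g_i$ has constants $(\mu_i,\beta_i)$ if and only if
\begin{equation}\label{eq:form}
g_i(x)=\frac{\mu_i}2\|x\|^2+\min_w\Big\{h_i(x-\sigma_iw)+\frac{\sigma_i}2\|w\|^2\Big\}
\end{equation}
for a closed proper convex $h_i$. In that case $u\in\partial g_i(x)$ if and only if $q\in\partial h_i(p)$, where $q=u-\mu_ix$ and $p=x-\sigma_iq$. The minimum in \eqref{eq:form} is then attained at $w=q$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

\paragraph{All agents as proximal agents with restricted steps.}
For $s>0$, the \emph{$s$-response} of a closed proper convex function $h$ to $y$ is the unique pair $(p,q)$ with $q\in\partial h(p)$ and $p+sq=y$. Thus $p=\operatorname{prox}_{sh}(y)$. By Lemma~\ref{lem:form} and the optimality conditions of the agents' subproblems, every query to agent $i$ is equivalent to an $s$-response of $h_i$, with the following values of $y$ and $s$.
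\begin{center}
\begin{tabular}{lllll}
\toprule
Agent & Query & $y$ & $s$ & Available steps $\cS_i$\\
\midrule
primal & $x$ & $x$ & $\sigma_i$ & $\{\sigma_i\}$\\
dual & $\lambda$ & $\lambda/\mu_i$ & $\sigma_i+1/\mu_i$ & $\{\sigma_i+1/\mu_i\}$\\
proximal & $(\lambda,z,\rho)$ & $(\lambda+\rho z)/(\mu_i+\rho)$ & $\sigma_i+1/(\mu_i+\rho)$ & $(\sigma_i,\ \sigma_i+1/\mu_i)$\\
\bottomrule
\end{tabular}
\end{center}
The coordinator recovers $q=\nabla g_i(y)-\mu_iy$ from a primal agent, and $q=(y-x)/(s-\sigma_i)$ from an agent that returns a plan $x$. The interfaces therefore differ only in the set $\cS_i$.

\paragraph{The coupling.}
A saddle point of \eqref{eq:problem} consists of a plan $z^*$ and prices $\lambda_i^*\in\partial g_i(z^*)$ with $\sum_i\lambda_i^*=0$. Put $q_i^*=\lambda_i^*-\mu_iz^*$ and $p_i^*=z^*-\sigma_iq_i^*$. Then $z^*=-\frac1m\sum_iq_i^*$, and the saddle point conditions become
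\begin{equation}\label{eq:R}
q_i^*\in\partial h_i(p_i^*),\qquad p^*=-Rq^*,\qquad R:=\diag(\sigma_i)+\frac1m\mathbf{1}\mathbf{1}^T .
\end{equation}
Here and below, $M\times M$ matrices act blockwise on stacks of $M$ vectors. The matrix $R$ is positive definite exactly when at most one agent is nonsmooth.

We would like to apply Peaceman--Rachford splitting to \eqref{eq:R} with freely chosen steps $t_i$. Agent $i$ only offers steps $s_i\in\cS_i$, and we use momentum to make up the difference.

\subsection{Formulation}

The coordinator stores a plan $z^k$ and prices $\lambda_i^k$ that sum to zero, in the form
\[
w_i^k=\lambda_i^k-\mu_iz^k,\qquad v_i^k=z^k-\sigma_iw_i^k ,
\]
so that $z^k=-\frac1m\sum_iw_i^k$ and $v^k=-Rw^k$. Fix $s_i\in\cS_i$. Iteration $k\ge1$ uses steps $t_i=t_i^k>0$ and the points $a_i=v_i^{k-1}+t_iw_i^{k-1}$.

\begin{description}
\item[Agent Updates:] In parallel, obtain the $s_i$-response $(p_i^k,q_i^k)$ to the point $y_i$ below, and form $(\tilde p_i^k,\tilde q_i^k)$.
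\begin{description}
\item[Plan momentum ($t_i\ge s_i$):] with $\gamma=t_i/s_i$,
\begin{equation}\label{eq:plan}
y_i=\tfrac1\gamma a_i+\big(1-\tfrac1\gamma\big)p_i^{k-1},\qquad \tilde p_i^k=\gamma p_i^k-(\gamma-1)p_i^{k-1},\qquad \tilde q_i^k=q_i^k .
\end{equation}
\item[Price momentum ($t_i\le s_i$):] with $\gamma=s_i/t_i$,
\begin{equation}\label{eq:price}
y_i=a_i+(s_i-t_i)q_i^{k-1},\qquad \tilde p_i^k=p_i^k,\qquad \tilde q_i^k=\gamma q_i^k-(\gamma-1)q_i^{k-1}.
\end{equation}
\end{description}
\item[Consensus Update:] With $o_i=\tilde p_i^k-t_i\tilde q_i^k$,
\begin{equation}\label{eq:z}
z^k=\Big(m+\sum_i\frac1{\sigma_i+t_i}\Big)^{-1}\sum_i\frac{o_i}{\sigma_i+t_i}.
\end{equation}
\item[Price Updates:]
\begin{equation}\label{eq:w}
w_i^k=\frac{z^k-o_i}{\sigma_i+t_i},\qquad \lambda_i^k=w_i^k+\mu_iz^k .
\end{equation}
\end{description}

\begin{algorithm}[htbp]
\caption{Reflected Consensus Planning (RCP)}\label{alg}
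\begin{algorithmic}
\State Choose $z^0$, prices with $\sum_i\lambda_i^0=0$, steps $s_i\in\cS_i$, and a schedule $t_i^k>0$.
\State Let $(p_i^0,q_i^0)$ be the $s_i$-response to $v_i^0+s_iw_i^0$. This round can be skipped if $t_i^1=s_i$ for all $i$.
\For{$k=1,2,\dots$}
\State Query all agents according to \eqref{eq:plan} or \eqref{eq:price}.
\State Compute $z^k$ by \eqref{eq:z} and the prices by \eqref{eq:w}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Comments}

Substitution shows that the prices keep summing to zero and that
\begin{equation}\label{eq:reflect}
\tilde p_i^k+t_i\tilde q_i^k=v_i^{k-1}+t_iw_i^{k-1},\qquad
\tilde p_i^k-t_i\tilde q_i^k=v_i^k-t_iw_i^k .
\end{equation}
If $t_i=s_i$, the two agent updates coincide, and \eqref{eq:reflect} is a Peaceman--Rachford step. Plan momentum imitates a step longer than the one the agent offers. Price momentum is the same device applied to the conjugate $h_i^*$, and imitates a shorter step.

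\section{Convergence}

\subsection{Overview of Results}

Both upper bounds follow from one inequality, given in Section~\ref{sec:main}. Section~\ref{sec:sub} treats the sublinear regime and Section~\ref{sec:lin} the linear regime. In each, the guarantee for RCP is followed by a lower bound for all protocols.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{ass:class}
Each $g_i$ has constants $(\mu_i,\beta_i)$, with $\beta_i<\infty$ for $i\in\cP$ and $\mu_i>0$ for $i\in\cD$. Moreover $m>0$.
\end{assumption}

\begin{assumption}\label{ass:saddle}
Problem \eqref{eq:problem} has a saddle point $(z^*,\bm\lambda^*)$.
\end{assumption}

These assumptions are in force throughout, and an \emph{instance} is a family of costs that satisfies them for given types and constants. Apart from $m>0$, they are the assumptions on the problem in the $O(1/k)$ theorem of \cite{MDM}. The condition $m>0$ is automatic if $\cD\ne\emptyset$. We claim no improvement when $m=0$, where $1/k$ is already the optimal order for sums of nonsmooth proximal terms \cite{WS}.

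Write $e^k=w^k-q^*$, $T=\diag(t_i)$, and $\|x\|_{T^{-1}}^2=\sum_i\|x_i\|^2/t_i$. By the definition of $R$,
\begin{equation}\label{eq:W}
W^k:=\ip{e^k}{Re^k}=m\|z^k-z^*\|^2+\sum_i\sigma_i\|e_i^k\|^2 .
\end{equation}
We also use the nonnegative convex functions
\[
\Delta_i(p)=h_i(p)-h_i(p_i^*)-\ip{q_i^*}{p-p_i^*},\qquad
\Delta_i'(q)=h_i^*(q)-h_i^*(q_i^*)-\ip{p_i^*}{q-q_i^*}.
\]

\subsection{Main Inequality}\label{sec:main}

\begin{proposition}\label{prop:main}
In iteration $k$ of Algorithm~\ref{alg}, let $\delta_i^k=\ip{\tilde p_i^k-p_i^*}{\tilde q_i^k-q_i^*}$. Then
\begin{equation}\label{eq:energy}
\|(T+R)e^k\|_{T^{-1}}^2+4\sum_i\delta_i^k=\|(T-R)e^{k-1}\|_{T^{-1}}^2 ,
\end{equation}
and, with $\gamma=\max\{t_i/s_i,\ s_i/t_i\}$,
\begin{equation}\label{eq:delta}
\delta_i^k\ge
\begin{cases}
\gamma\Delta_i(p_i^k)-(\gamma-1)\Delta_i(p_i^{k-1})&\text{under plan momentum},\\
\gamma\Delta_i'(q_i^k)-(\gamma-1)\Delta_i'(q_i^{k-1})+\Delta_i(p_i^k)&\text{under price momentum}.
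\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Sublinear Convergence}\label{sec:sub}

In this section we use no smoothness of the dual and proximal agents. We therefore set $\beta_i=\infty$ and $\sigma_i=0$ for $i\in\cN$, which only enlarges the class of instances. For these agents, $p_i^k$ is the plan $x_i^k$ that they return. Let $\gamma_0=0$ and $\gamma_k=\frac12\big(1+(1+4\gamma_{k-1}^2)^{1/2}\big)$, and take
\begin{equation}\label{eq:schedule}
s_i=\begin{cases}\sigma_i,&i\in\cP,\\ 1/\mu_i,&i\in\cD,\\ 1/(\mu_i+m/|\cX|),&i\in\cX,\end{cases}
\qquad
t_i^k=\begin{cases}\gamma_ks_i,&i\in\cP,\\ s_i/\gamma_k,&i\in\cN.\end{cases}
\end{equation}
Proximal agents are thus always called with $\rho=m/|\cX|$. Since $\gamma_1=1$, no initial round is needed. Define
\[
C:=\sum_{i\in\cP}\frac{\|v_i^0-p_i^*\|^2}{\sigma_i}+\sum_{i\in\cN}s_i\|w_i^0-q_i^*\|^2,\qquad
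\Lambda^2:=\sum_{i\in\cN}s_i\|\lambda_i^*\|^2,\qquad
\ell:=\sum_{i\in\cP}\frac1{\sigma_i}.
\]
The constant $C$ is a quadratic form in the initial errors $z^0-z^*$ and $\bm\lambda^0-\bm\lambda^*$.

\begin{theorem}[Accelerated Sublinear Convergence]\label{thm:sub}
Run Algorithm~\ref{alg} with \eqref{eq:schedule} for $K\ge1$ rounds, and set
\[
\hat z=\sum_{k=1}^K\frac{\gamma_k}{\gamma_K^2}\,\frac{z^{k-1}+z^k}{2},\qquad
\hat x_i=\sum_{k=1}^K\frac{\gamma_k}{\gamma_K^2}\,x_i^k\quad(i\in\cN),\qquad
\hat x_i=\hat z\quad(i\in\cP).
\]
Then
\begin{align*}
\Big|\sum_{i\in\cM}g_i(\hat x_i)-\sum_{i\in\cM}g_i(z^*)\Big|&\le\frac{12C+4\Lambda\sqrt C}{(K+1)^2},\\
\Big(\sum_{i\in\cM}\frac{\|\hat x_i-\hat z\|^2}{s_i}\Big)^{1/2}&\le\frac{4\sqrt C}{(K+1)^2},\\
m\|\hat z-z^*\|^2&\le\frac{7C}{(K+1)^2}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

\begin{theorem}[Sublinear Lower Bound]\label{thm:sublow}
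Suppose $|\cN|\ge2$. Let $K\ge1$ satisfy $(K+1)^2\ge\ell/m+\max_{i\in\cD}m/\mu_i$, where an empty maximum is $0$, and let $n\ge(K+1)(M+3)$. For every $K$-round protocol there is an instance with a saddle point such that
\[
m\|\zout-z^*\|^2\ge\frac{C}{25(K+1)^2}>0,
\]
where $C$ is computed for $z^0=0$ and $\bm\lambda^0=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sublow}.
\end{proof}

\begin{remark}
Suppose an output $(\hat{\mathbf{x}},\hat z)$ has absolute objective error $\varepsilon_1$ and infeasibility $\varepsilon_2=(\sum_i\|\hat x_i-\hat z\|^2)^{1/2}$. Strong convexity gives $\sum_i\frac{\mu_i}2\|\hat x_i-z^*\|^2\le\varepsilon_1+\|\bm\lambda^*\|\varepsilon_2$. Hence $m\|\hat z-z^*\|^2\le4\varepsilon_1+4\|\bm\lambda^*\|\varepsilon_2+2m\varepsilon_2^2$. By Theorem~\ref{thm:sublow}, no protocol makes both errors $o(1/K^2)$ in the worst case.
\end{remark}

\subsection{Linear Convergence}\label{sec:lin}

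We return to general constants $\beta_i$. For $r\in(0,1)$, put
\[
\nu=\frac{1+r}{1-r},\qquad
J_i(r)=\bigcup_{s\in\cS_i}\Big[(1-r^2)s,\ \frac{s}{1-r^2}\Big].
\]
The interval $J_i(r)$ consists of the steps that agent $i$ can imitate with $\gamma\le1/(1-r^2)$.

\begin{definition}\label{def:rate}
A rate $r\in(0,1)$ is \emph{feasible} if there are $t_i\in J_i(r)$ with
\begin{equation}\label{eq:lmi}
\nu^{-1}T\preceq R\preceq\nu T .
\end{equation}
When $R\succ0$, we let $r^*$ be the infimum of the feasible rates.
\end{definition}

Every rate above a feasible rate is feasible. If $R\succ0$, all rates close enough to $1$ are feasible, so $r^*<1$.

\begin{theorem}[Linear Convergence of RCP]\label{thm:lin}
Suppose at most one agent is nonsmooth. Let $r$ be feasible, as is every $r\in(r^*,1)$. Take constant steps $t_i$ as in Definition~\ref{def:rate}, and $s_i\in\cS_i$ with $\theta_i:=\max\{t_i/s_i,\,s_i/t_i\}\le1/(1-r^2)$. Define
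\[
V^k:=\frac14\|(T+R)e^k\|_{T^{-1}}^2+\sum_{i:\,t_i\ge s_i}\theta_i\Delta_i(p_i^k)+\sum_{i:\,t_i<s_i}\theta_i\Delta_i'(q_i^k).
\]
Then for all $k\ge1$,
\[
V^k\le r^2V^{k-1},\qquad m\|z^k-z^*\|^2\le r^{2k}V^0 ,
\]
and $\|\bm\lambda^k-\bm\lambda^*\|=O(r^k)$. Moreover,
\[
V^0\le\frac14\|(T+R)e^0\|_{T^{-1}}^2+\sum_i\frac{\theta_i}{4s_i}\|s_ie_i^0-(Re^0)_i\|^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lin}.
\end{proof}

Call an instance \emph{normalized} if it has a saddle point with $\|z^*\|^2+\|\bm\lambda^*\|^2\le1$.

\begin{theorem}[Linear Lower Bound]\label{thm:linlow}
Suppose at most one agent is nonsmooth, and let $0<r<r^*$. There is $c>0$, depending only on $r$ and the agents' types and constants, with the following property. For every $K\ge1$, every $n\ge(K+1)(3M+1)$, and every $K$-round protocol, some normalized instance has $\|\zout-z^*\|\ge c\,r^K$.
\end{theorem}
\begin{proof}
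See Appendix~\ref{app:linlow}.
\end{proof}

These results classify every collection of agents with $m>0$. Define the minimax error
\[
\mathcal{E}_K:=\sup_n\ \inf_{K\text{-round protocols}}\ \sup_{\text{normalized instances in }\R^n}\|\zout-z^*\| .
\]

\begin{corollary}[Minimax Rate of Consensus Planning]\label{cor:minimax}
If two or more agents are nonsmooth, then $\mathcal{E}_K^2=\Theta(1/K^2)$. Otherwise
\[
\lim_{K\to\infty}\mathcal{E}_K^{1/K}=r^*,\qquad\text{and}\qquad
\frac1{2\sqrt\kappa}\le1-r^*\le\sqrt{\frac5\kappa},
\]
where
\[
\kappa:=1+\max\Big\{\frac1m\sum_{i\in\cM}L_i,\ \max_{i\in\cD}\frac{L_i}{\mu_i}\Big\},\qquad
\frac1{L_i}:=\begin{cases}\sigma_i,&i\in\cP,\\ \sigma_i+\big(\mu_i+\sum_{j\ne i}\beta_j\big)^{-1},&i\in\cN.\end{cases}
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Thus primal and proximal agents benefit from the total strong convexity $m$, while a dual agent is also limited by its own $\mu_i$. In some cases $r^*$ has a closed form.

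\begin{corollary}[Closed Forms]\label{cor:closed}
Let $\mu,\beta\in(0,\infty)$ and $\chi=\beta/\mu$.
\begin{description}
\item[Common constants:] If all agents have constants $(\mu,\beta)$, then for every mix
\[
\frac{\sqrt\chi-1}{\sqrt\chi+1}\le r^*\le1-\frac1{\sqrt\chi}.
\]
Equality holds on the left if all agents are proximal. It holds on the right if all agents are primal, or if at least two are dual.
\item[One primal and one dual agent:] If $M=2$, the primal agent has constants $(0,\beta)$, and the dual agent has constants $(\mu,\infty)$, then
\[
(r^*)^2=1-\frac{3}{1+\sqrt{4+3\chi}} .
\]
\end{description}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

The values for a single interface agree with the known rates of \cite{VFL,DT,GB}. The second case has the interfaces of the buying and capacity example in \cite[Table~1]{MDM}. Under these hypotheses, the guarantee in \cite{MDM} is $O(1/k)$.

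\section{Practical Considerations}

\subsection{Choice of Parameters}
The schedule \eqref{eq:schedule} needs only $\beta_i$ for primal agents and $\mu_i$ for dual agents, as 3ACP does. The other $\mu_i$ may be set to zero as long as $m>0$. For the linear schedule, \eqref{eq:lmi} is a pair of $M\times M$ linear matrix inequalities in $t$. Bisection on $r$ therefore gives $r^*$ and the steps before any agent is queried, at a cost independent of $n$.

\subsection{Scope of the Lower Bounds}
The lower bounds allow unlimited memory and adaptive proximal parameters. They concern deterministic protocols with simultaneous queries, in a dimension that grows with $K$. They do not address second-order information or small fixed dimension. Nor do they give the exact cost per call when agents are queried one after another.

\section{Example: Two Agents with Common Constants}

Take two agents with common constants and $\chi=100$. Then $R$ has eigenvalues $\sigma$ and $100\sigma$, and diagonal entries $50.5\sigma$. Let one agent be primal and the other dual. Try $r=0.87$, with $t_1=\sigma/(1-r^2)$ and $t_2=100\sigma(1-r^2)$. The matrix $T^{-1}R$ has determinant $1$ and trace below $14.36$, while $\nu+1/\nu>14.45$. Its eigenvalues therefore lie in $[1/\nu,\nu]$, so $r$ is feasible. With Corollary~\ref{cor:closed} we obtain the following rates.
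\begin{center}
\begin{tabular}{lcccc}
\toprule
Agents & two primal & two dual & primal and dual & two proximal\\
\midrule
$r^*$ & $0.9$ & $0.9$ & $\le0.87$ & $9/11$\\
\bottomrule
\end{tabular}
\end{center}
The mixed pair is strictly easier to coordinate than two primal or two dual agents. For the same pair, the bound of \cite[Section~4.5]{MDM} corresponds to a factor per round in distance of at least $1.005^{-1/4}>0.998$.

\section{Conclusion}

Once known curvature is removed, the three interfaces are proximal maps with different sets of available steps. At rate $r$, momentum widens each set by a factor $1/(1-r^2)$ in both directions, and the lower bound shows that no deterministic protocol gains more. This gives the exact linear rate for every mix. When some cost is strongly convex but no linear rate is possible, the same algorithm attains the optimal order $1/k^2$. We have not determined the exact constant in that regime, and we have not treated unknown constants or asynchronous rounds.

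\appendix

\section{Proofs}

The proofs of the two lower bounds use Proposition~\ref{prop:hard}, which is proved independently in Appendix~\ref{app:hard}.

\subsection{Proof of Lemma~\ref{lem:form}}\label{app:form}

Drop the index and let $f=g-\frac\mu2\|\cdot\|^2$. If $\sigma=0$, take $h=f$. Let $\sigma>0$. For a continuous convex $f$, the following are equivalent \cite[Theorem~18.15]{BC}: $f$ has a $\frac1\sigma$-Lipschitz gradient; $\frac1{2\sigma}\|\cdot\|^2-f$ is convex; $f^*-\frac\sigma2\|\cdot\|^2$ is convex. Since $\frac\beta2\|\cdot\|^2-g=\frac1{2\sigma}\|\cdot\|^2-f$, the function $g$ has constants $(\mu,\beta)$ exactly when $f^*=h^*+\frac\sigma2\|\cdot\|^2$ for a closed proper convex $h$. This says that $f$ is the Moreau envelope in \eqref{eq:form}.

Next, $q\in\partial f(x)$ means $x\in\partial f^*(q)=\partial h^*(q)+\sigma q$, that is, $q\in\partial h(x-\sigma q)$. This is also the condition for $w=q$ to be optimal in \eqref{eq:form}. \qed

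\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

By \eqref{eq:reflect}, $v^k=-Rw^k$, and $p^*=-Rq^*$,
\[
(\tilde p^k-p^*)+T(\tilde q^k-q^*)=(T-R)e^{k-1},\qquad
(\tilde p^k-p^*)-T(\tilde q^k-q^*)=-(T+R)e^k .
\]
Subtracting the squared $T^{-1}$-norms gives \eqref{eq:energy}.

Drop the index $i$. For $q\in\partial h(p)$, the Fenchel--Young equality gives
\begin{equation}\label{eq:FY}
\ip{p-p^*}{q-q^*}=\Delta(p)+\Delta'(q).
\end{equation}
Under plan momentum,
\[
\delta^k=\ip{p^k-p^*}{q^k-q^*}+(\gamma-1)\ip{p^k-p^{k-1}}{q^k-q^*}.
\]
The first term is at least $\Delta(p^k)$ by \eqref{eq:FY}. Since $q^k-q^*\in\partial\Delta(p^k)$, the last inner product is at least $\Delta(p^k)-\Delta(p^{k-1})$. Under price momentum,
\[
\delta^k=\ip{p^k-p^*}{q^k-q^*}+(\gamma-1)\ip{p^k-p^*}{q^k-q^{k-1}},
\]
and we conclude from \eqref{eq:FY} and $p^k-p^*\in\partial\Delta'(q^k)$. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

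We have $\gamma_k^2-\gamma_k=\gamma_{k-1}^2$, $\gamma_1=1$, and $\gamma_k+\frac12\le\gamma_{k+1}\le\gamma_k+1$. Hence
\[
\Gamma:=\gamma_K^2=\sum_{k=1}^K\gamma_k\ge\frac{(K+1)^2}4,\qquad \gamma_{k+1}\le2\gamma_k\quad(k\ge1).
\]

\paragraph{Energy bound.}
Let $\zeta^k=z^k-z^*$, so that $(Re^k)_i=\sigma_ie_i^k-\zeta^k$. Put
\[
U^k=\sum_{i\in\cP}\frac{\|(Re^k)_i\|^2}{\sigma_i}+\sum_{i\in\cN}s_i\|e_i^k\|^2,\qquad
B^k=\sum_{i\in\cP}\sigma_i\|e_i^k\|^2+\sum_{i\in\cN}\frac{\|\zeta^k\|^2}{s_i}.
\]
Then $U^0=C$. Since $\sum_{i\in\cN}1/s_i\le2m$, \eqref{eq:W} gives $B^k\le2W^k$. For the steps $T$ of round $k$ and any index $j$, expanding the square gives
\[
\gamma_k\|(T\pm R)e^j\|_{T^{-1}}^2=U^j+\gamma_k^2B^j\pm2\gamma_kW^j .
\]
Multiplying \eqref{eq:energy} by $\gamma_k$, we get
\begin{equation}\label{eq:step}
\begin{aligned}
U^k+\gamma_k^2B^k+2\gamma_kW^k+4\gamma_k\sum_i\delta_i^k
&=U^{k-1}+\gamma_k^2B^{k-1}-2\gamma_kW^{k-1}\\
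&\le U^{k-1}+\gamma_{k-1}^2B^{k-1}.
\end{aligned}
\end{equation}

Let $\bar p_i=\Gamma^{-1}\sum_{k=1}^K\gamma_k\tilde p_i^k$. We claim that $\sum_{k=1}^K\gamma_k\delta_i^k\ge\Gamma\Delta_i(\bar p_i)$. For $i\in\cP$ we have $\gamma_k\tilde p_i^k=\gamma_k^2p_i^k-\gamma_{k-1}^2p_i^{k-1}$, so $\bar p_i=p_i^K$, and the weighted sum of \eqref{eq:delta} telescopes to the claim. For $i\in\cN$, the $\Delta_i'$ terms telescope to $\Gamma\Delta_i'(q_i^K)\ge0$, and Jensen's inequality applies to the $\Delta_i$ terms. Summing \eqref{eq:step} now yields
\begin{equation}\label{eq:master}
4\Gamma\sum_i\Delta_i(\bar p_i)+U^K+\Gamma B^K+2\sum_{k=1}^K\gamma_kW^k\le C .
\end{equation}

\paragraph{Feasibility.}
Adding the two identities in \eqref{eq:reflect} gives
\begin{equation}\label{eq:mid}
\tilde p_i^k=\tfrac12(v_i^{k-1}+v_i^k)+\tfrac12t_i^k(w_i^{k-1}-w_i^k).
\end{equation}
For $i\in\cN$ we have $v_i^k=z^k$, $\gamma_kt_i^k=s_i$, and $\bar p_i=\hat x_i$. Therefore $\hat x_i-\hat z=s_i(e_i^0-e_i^K)/(2\Gamma)$. Since $U^0,U^K\le C$,
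\begin{equation}\label{eq:feas}
\Big(\sum_{i\in\cN}\frac{\|\hat x_i-\hat z\|^2}{s_i}\Big)^{1/2}\le\frac{\sqrt C}{\Gamma}.
\end{equation}
This proves the second bound of the theorem.

\paragraph{Distance.}
For $i\in\cP$ we have $e_i^0=(\zeta^0+(Re^0)_i)/\sigma_i$. Inserting this in $\sum_ie_i^0=-m\zeta^0$ gives
\[
-(m+\ell)\zeta^0=\sum_{i\in\cP}\frac{(Re^0)_i}{\sigma_i}+\sum_{i\in\cN}e_i^0 .
\]
By Cauchy--Schwarz, $(m+\ell)^2\|\zeta^0\|^2\le(\ell+2m)C$, so $m\|\zeta^0\|^2\le2C$. By Jensen's inequality, $\gamma_{k+1}\le2\gamma_k$, and \eqref{eq:master},
\begin{equation}\label{eq:dist}
m\|\hat z-z^*\|^2\le\frac1{2\Gamma}\Big(m\|\zeta^0\|^2+3\sum_{k=1}^K\gamma_kW^k\Big)\le\frac{7C}{4\Gamma}.
\end{equation}
This proves the third bound.

\paragraph{Objective.}
For $i\in\cP$, insert $v_i^k=z^k-\sigma_iw_i^k$ and $t_i^k=\gamma_k\sigma_i$ in \eqref{eq:mid} and average. This gives $\hat z=\bar p_i+\sigma_i\bar w_i$, where
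\[
\bar w_i=\frac1{2\Gamma}\sum_{k=1}^K\big(\gamma_kw_i^k+\gamma_k^2w_i^k-\gamma_{k-1}^2w_i^{k-1}\big)=\frac12w_i^K+\frac1{2\Gamma}\sum_{k=1}^K\gamma_kw_i^k .
\]
Let $G=\sum_i\big[g_i(\hat x_i)-g_i(z^*)-\ip{\lambda_i^*}{\hat x_i-z^*}\big]\ge0$. In \eqref{eq:form}, use $w=\bar w_i$ at $\hat x_i$ for $i\in\cP$, and recall that $w=q_i^*$ is optimal at $z^*$. We obtain
\[
G\le\sum_i\Delta_i(\bar p_i)+\sum_{i\in\cP}\frac{\sigma_i}2\|\bar w_i-q_i^*\|^2+\sum_i\frac{\mu_i}2\|\hat x_i-z^*\|^2 .
\]
By Jensen's inequality, the second sum is at most $\frac14B^K+\frac1{4\Gamma}\sum_k\gamma_kW^k$. By \eqref{eq:master}, the first two sums together are therefore at most $C/(4\Gamma)$. Since $\mu_i\le1/s_i$ on $\cN$, \eqref{eq:feas} and \eqref{eq:dist} bound the third sum by
\[
m\|\hat z-z^*\|^2+\sum_{i\in\cN}\mu_i\|\hat x_i-\hat z\|^2\le\frac{7C}{4\Gamma}+\frac C{\Gamma^2}.
\]
Thus $0\le G\le3C/\Gamma$. Finally, $\sum_i\lambda_i^*=0$ gives
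\[
\sum_ig_i(\hat x_i)-\sum_ig_i(z^*)=G+\sum_{i\in\cN}\ip{\lambda_i^*}{\hat x_i-\hat z},
\]
and the last sum has absolute value at most $\Lambda\sqrt C/\Gamma$ by \eqref{eq:feas}. \qed

\subsection{Proof of Theorem~\ref{thm:sublow}}\label{app:sublow}

We apply Proposition~\ref{prop:hard} with $E=\R^3$ and $r^2=K/(K+1)$. In the notation of \eqref{eq:F}, $\eta=2(2K+1)$. Also $r^{2K}\ge1/\mathrm{e}$.

Fix a unit vector $z\in\R^3$. We choose vectors $q_i$ with $\sum_iq_i=-mz$ and $q_i=0$ on $\cP$. Then $p_i=z$ for every $i$, and condition \eqref{eq:admissible} holds automatically whenever $\ip{z}{q_i}=0$. The resulting instance has $C=\ell+\sum_{i\in\cN}s_i\|q_i\|^2>0$. Vectors not specified below are zero.

\begin{description}
\item[$|\cX|\ge2$:] Take unit vectors $u_i\perp z$, $i\in\cX$, that sum to zero, and let $q_i=\frac m{|\cX|}\big((2K+1)u_i-z\big)$. Then
\[
F_{z,q_i}(t)\ge\big(1-(2K+1)mt/|\cX|\big)^2\ge0 .
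\]
Since $s_i\le|\cX|/m$, we have $C\le\ell+m\big(1+(2K+1)^2\big)$.

\item[$|\cX|\le1$:] Then $\cD\neq\emptyset$. Let agent $1$ be a dual agent with the smallest $\mu_i$, and let agent $2$ be any other agent in $\cN$. By \eqref{eq:schedule}, $s_2\le s_1$. Take $u\perp z$ with $\|u\|^2=\eta m(K+1)/s_1$, and let $q_1=u-mz$ and $q_2=-u$. Every $t\in J_1(r)$ satisfies $t\ge s_1/(K+1)$, so
\[
F_{z,q_1}(t)\ge t\big(t\|u\|^2-\eta m\big)\ge0 .
\]
Here $C\le\ell+s_1m^2+2s_1\|u\|^2\le\ell+m^2/\mu_1+8m(K+1)^2$.
\end{description}
In both cases $C\le9m(K+1)^2$, by the condition on $K$. Proposition~\ref{prop:hard} gives $m\|\zout-z^*\|^2\ge m/\mathrm{e}$, and $9\mathrm{e}<25$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

By \eqref{eq:lmi}, every eigenvalue $\omega$ of $T^{-1/2}RT^{-1/2}$ lies in $[1/\nu,\nu]$, so $|1-\omega|\le r(1+\omega)$. Hence, for all $e$,
\[
\|(T-R)e\|_{T^{-1}}\le r\|(T+R)e\|_{T^{-1}} .
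\]
The condition $\theta_i\le1/(1-r^2)$ says that $\theta_i-1\le r^2\theta_i$. Inserting these two facts in Proposition~\ref{prop:main} gives $V^k\le r^2V^{k-1}$.

The inequality $\|a+b\|^2\ge4\ip ab$ gives $V^k\ge W^k\ge m\|z^k-z^*\|^2$. Since $T+R$ is invertible, $\|e^k\|=O(r^k)$, and the bound on the prices follows. Finally, \eqref{eq:FY} and the same inequality give
\[
\Delta_i(p_i^0)+\Delta_i'(q_i^0)\le\frac{\|p_i^0-p_i^*+s_i(q_i^0-q_i^*)\|^2}{4s_i}=\frac{\|s_ie_i^0-(Re^0)_i\|^2}{4s_i},
\]
which bounds $V^0$. \qed

\subsection{Proof of Theorem~\ref{thm:linlow}}\label{app:linlow}

It suffices to find $q_1,\dots,q_M\in\R^{2M+1}$, independent of $K$, that satisfy \eqref{eq:admissible} and have $z=-\frac1m\sum_iq_i\ne0$. Condition \eqref{eq:admissible} is homogeneous, so we may then scale the vectors to get $\|z\|^2+\sum_i\|q_i+\mu_iz\|^2=1$. Proposition~\ref{prop:hard} gives the theorem with $c=\|z\|$.

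\paragraph{The best steps.}
Fix $r'\in(r,r^*)$. Let $\bar J_i$ be the closure of $J_i(r)$ in $(0,\infty)$, and note that $\bar J_i\subset J_i(r')$. For $t\in\bar J:=\prod_i\bar J_i$, let $\psi(t)$ be the least number with $\psi(t)^{-1}T\preceq R\preceq\psi(t)T$. Since $R\succ0$, the function $\psi$ is finite and continuous. Also $\psi(t)\ge\max_i\max\{t_i/R_{ii},R_{ii}/t_i\}$. Hence $\psi$ attains its minimum $\nu_0$ on $\bar J$, at some $t^\circ$. Since $r'$ is not feasible, $\nu_0>\frac{1+r'}{1-r'}>\nu$.

\paragraph{A certificate.}
By minimality of $\nu_0$, the convex set $\{(\nu_0T-R,\ \nu_0R-T):t\in\bar J\}$ does not meet the open convex cone of pairs of positive definite matrices. Separating the two sets gives $X,Y\succeq0$, not both zero, with
\[
\operatorname{tr}\big(X(\nu_0T-R)\big)+\operatorname{tr}\big(Y(\nu_0R-T)\big)\le0\qquad\text{for all }t\in\bar J .
\]
At $t^\circ$ both traces are nonnegative, so both vanish. It follows that
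\[
RX^{1/2}=\nu_0T^\circ X^{1/2},\qquad RY^{1/2}=\nu_0^{-1}T^\circ Y^{1/2}.
\]
Varying one coordinate of $t^\circ$ also gives
\begin{equation}\label{eq:kkt}
(t-t_i^\circ)(\nu_0X_{ii}-Y_{ii})\le0\qquad\text{for all }t\in\bar J_i .
\end{equation}

Let $x_i$ and $y_i$ be the $i$th rows of $X^{1/2}$ and $Y^{1/2}$. Put $q_i=(x_i,\sqrt{\nu_0}\,y_i)\in\R^{2M}$. These vectors are not all zero, and $p=-Rq$ has $p_i=-t_i^\circ(\nu_0x_i,\ y_i/\sqrt{\nu_0})$. With $\eta_0=\nu_0+1/\nu_0$,
\begin{align*}
\|p_i\|^2+\eta_0t\ip{p_i}{q_i}+t^2\|q_i\|^2
&=(t-t_i^\circ)\big[X_{ii}(t-\nu_0^2t_i^\circ)+\nu_0Y_{ii}(t-\nu_0^{-2}t_i^\circ)\big]\\
&=(t-t_i^\circ)^2\|q_i\|^2-(\nu_0-\nu_0^{-1})\,t_i^\circ\,(t-t_i^\circ)(\nu_0X_{ii}-Y_{ii}).
\end{align*}
By \eqref{eq:kkt}, this is nonnegative on $J_i(r)$. Since $\eta<\eta_0$, we conclude that
\begin{equation}\label{eq:slack}
F_{p_i,q_i}(t)\ge\Big(1-\frac\eta{\eta_0}\Big)\big(\|p_i\|^2+t^2\|q_i\|^2\big)\qquad\text{for }t\in J_i(r).
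\end{equation}

\paragraph{Making $z$ nonzero.}
If $z\ne0$, append a zero coordinate and we are done. Otherwise $\sum_iq_i=0$, so at least two of the $q_i$ are nonzero. One of them, say $q_j$, has $\sigma_j>0$, and then $p_j=-\sigma_jq_j\neq0$. Append a coordinate equal to $\epsilon$ for $q_j$ and to $0$ for the other vectors, and recompute $z$ and $p$. Now $z\ne0$. For $i\ne j$, the polynomial $F_{p_i,q_i}$ increases by $\epsilon^2/m^2$. For $i=j$ it changes by
\[
\epsilon^2\big(R_{jj}^2-\eta R_{jj}t+t^2\big)\ge-\epsilon^2\eta^2R_{jj}^2/4 .
\]
By \eqref{eq:slack}, condition \eqref{eq:admissible} still holds for small $\epsilon>0$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

\paragraph{Two nonsmooth agents.}
Theorem~\ref{thm:sub}, started at zero, gives $\mathcal{E}_K=O(1/K)$. Suppose $\sigma_1=\sigma_2=0$. Take $r^2=K/(K+1)$ and orthonormal $z,u\in\R^3$. Let $q_1=m((2K+1)u-z)$, $q_2=-m(2K+1)u$, and $q_i=0$ otherwise. Condition \eqref{eq:admissible} holds as in the first case of Appendix~\ref{app:sublow}. These vectors have norm $O(K)$, so after normalization Proposition~\ref{prop:hard} gives $\mathcal{E}_K=\Omega(1/K)$.

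\paragraph{At most one nonsmooth agent.}
The limit follows from Theorem~\ref{thm:lin}, with one initial round and $K-1$ iterations, and from Theorem~\ref{thm:linlow}. It remains to estimate $r^*$.

Let $d_i=\sigma_i+(\mu_i+\sum_{j\ne i}\beta_j)^{-1}$, so that $\sigma_i\le1/L_i\le d_i$. If all $\sigma_i>0$ and $b_i=1/\sigma_i$, then
\[
R^{-1}=\diag(b_i)-\frac{bb^T}{m+\sum_jb_j}.
\]
So $A=R^{-1}$ has diagonal entries $1/d_i$ and nonpositive entries elsewhere. By continuity this remains true if one $\sigma_i$ is zero. For $x\in\R^M$, let $|x|$ be the entrywise absolute value. Then $x^TAx\le2\sum_iA_{ii}x_i^2-|x|^TA|x|\le2\sum_ix_i^2/d_i$. Hence $R\succeq\frac12\diag(d_i)$.

Take $r=1-1/(2\sqrt\kappa)\ge\frac12$ and $t_i=1/(L_i(1-r^2))$. By Cauchy--Schwarz,
\[
R\preceq\Big(1+\frac1m\sum_jL_j\Big)\diag(1/L_i)\preceq\frac{\diag(1/L_i)}{(1-r)^2}=\nu T .
\]
Also $\nu^{-1}T=(1+r)^{-2}\diag(1/L_i)\preceq\frac12\diag(d_i)\preceq R$. We check that $t_i\in J_i(r)$. This is clear for primal agents. For proximal agents it follows from $d_i>0$ and $\sigma_i\le d_i<\sigma_i+1/\mu_i$. For a dual agent, $s_i=\sigma_i+1/\mu_i$ satisfies $d_i\le s_i\le\kappa d_i$, and $(1-r^2)^2\le1/\kappa$. This gives $(1-r^2)s_i\le t_i\le s_i/(1-r^2)$. Thus $r$ is feasible.

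Conversely, let $r$ be feasible. From $R^{-1}\preceq\nu T^{-1}$ we get $t_i\le\nu d_i$. For primal agents we also have $t_i\le\sigma_i/(1-r^2)$. So $\nu t_i\le4/(L_i(1-r)^2)$ for all $i$. Testing $R\preceq\nu T$ on the vector $(L_i)_i$ gives $\frac1m\sum_iL_i\le4/(1-r)^2$. For a dual agent, $(1-r^2)/\mu_i\le t_i\le\nu/L_i$ gives $L_i/\mu_i\le1/(1-r)^2$. Hence $\kappa\le5/(1-r)^2$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

\paragraph{Common constants.}
The eigenvalues of $R$ are $\sigma$ and $\sigma+1/\mu=\sigma\chi$. So \eqref{eq:lmi} holds if all $t_i\in[\sigma\chi/\nu,\ \nu\sigma]$. For $r=1-1/\sqrt\chi$ we have $1-r^2=\nu/\chi$ and $\nu\ge\sqrt\chi$. We may then take $t_i=\sigma\chi/\nu$ for primal agents, $t_i=\nu\sigma$ for dual agents, and $t_i=\sigma\sqrt\chi$ for proximal agents. If all agents are proximal, the last choice works already for $\nu=\sqrt\chi$.

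Conversely, test \eqref{eq:lmi} on differences of two coordinate vectors and on $\mathbf{1}$. This gives
\[
t_i+t_j\le2\nu\sigma\quad(i\ne j),\qquad \sigma\chi\le\frac\nu M\sum_it_i .
\]
Together these imply $\nu^2\ge\chi$, which is the left bound. If $i$ and $j$ are dual, then $t_i,t_j\ge(1-r^2)\sigma\chi$, and the first inequality gives $(1-r)^2\chi\le1$. If all agents are primal, then $t_i\le\sigma/(1-r^2)$, and the second inequality gives the same conclusion.

\paragraph{One primal and one dual agent.}
By scaling, let $\mu=1$. Then $R=\left(\begin{smallmatrix}1+1/\chi&1\\1&1\end{smallmatrix}\right)$. Write $t_1=a/\chi$ and $t_2=1/b$, where $a$ and $b$ range over $I=[1-r^2,\ 1/(1-r^2)]\subset(1/\nu,\nu)$. Taking Schur complements, \eqref{eq:lmi} is equivalent to
\[
(\nu a-1)(1-b/\nu)\ge\chi,\qquad(\nu b-1)(1-a/\nu)\ge\chi .
\]
Let $\phi(a)=(\nu a-1)(1-a/\nu)$. The two inequalities imply $\phi(a)\phi(b)\ge\chi^2$, and for $a=b$ they both read $\phi(a)\ge\chi$. So $r$ is feasible exactly when $\max_I\phi\ge\chi$. The function $\phi$ increases up to $(1+r^2)/(1-r^2)$, so its maximum on $I$ is at the right endpoint. With $x=1-r^2$, this maximum is $(3-2x-x^2)/x^2$. Feasibility therefore means $(\chi+1)x^2+2x\le3$, that is, $x\le3/(1+\sqrt{4+3\chi})$. \qed

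\section{Hard Instances}\label{app:hard}

Fix $r\in(0,1)$. For vectors $p,q$ in a Euclidean space $E$, put
\begin{equation}\label{eq:F}
F_{p,q}(t):=\|p\|^2+\eta t\ip pq+t^2\|q\|^2,\qquad \eta:=\nu+\frac1\nu=\frac{2(1+r^2)}{1-r^2}.
\end{equation}

\begin{proposition}\label{prop:hard}
Let $d=\dim E\ge3$ and $q_1,\dots,q_M\in E$. Put $z=-\frac1m\sum_iq_i$ and $p_i=z-\sigma_iq_i$, and suppose that
\begin{equation}\label{eq:admissible}
F_{p_i,q_i}(t)\ge0\qquad\text{for all }i\in\cM\text{ and }t\in J_i(r).
\end{equation}
Let $n\ge(K+1)(d+M)$. For every $K$-round protocol there are an instance in $\R^n$ and a linear isometry $\Phi:E\to\R^n$ such that $z^*=\Phi z$, $\lambda_i^*=\Phi(q_i+\mu_iz)$ is a saddle point and
\[
\|\zout-z^*\|\ge r^K\|z\| .
\]
\end{proposition}

The proof uses three lemmas. Let $H$ be the Hilbert space of square-summable sequences $(x_0,x_1,\dots)$ in $E$. Let $H_k$ be the subspace where $x_j=0$ for all $j\ge k$, so that $H_0=\{0\}$. For $x\in E$, write $[x]=(x,rx,r^2x,\dots)$.

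\begin{definition}
A closed proper convex $h$ on $H$ is an \emph{$s$-chain} if, for every $k\ge0$, its $s$-response to any $y\in H_k$ lies in $H_{k+1}\times H_{k+1}$. It \emph{realizes} $(p,q)$ if $[q]\in\partial h([p])$.
\end{definition}

The first lemma is a version of the geometric construction of Drori and Taylor \cite{DT}, written for a range of proximal steps.

\begin{lemma}\label{lem:scalar}
Let $E=\R$ and $ab<0$. Some $h$ realizes $(a,b)$ and is an $s$-chain for all $0<s\le(1-r)^2|a/b|$.
\end{lemma}
\begin{proof}
If $cc'>0$, replacing $h$ by $cc'h(\cdot/c)$ turns a realization of $(a,b)$ into one of $(ca,c'b)$, and an $s$-chain into an $(sc/c')$-chain. So, with $\varepsilon=1-r$, we may assume that $a=-1$, $b=\varepsilon^2$, and $s\le1$. For $k\ge0$ define
\[
u_k=(\varepsilon^2,\varepsilon^2r,\dots,\varepsilon^2r^{k-1},\ \varepsilon r^k,\ 0,0,\dots)\in H_{k+1}.
\]
Let $\mathcal{C}$ be the closed convex hull of the $u_k$, and let $h(x)=\sup_{u\in\mathcal{C}}\ip{u}{x-[a]}$. Then $\partial h([a])=\mathcal{C}$, which contains $\lim_ku_k=[b]$. A pair $(y-sq,q)$ is the $s$-response to $y$ if $q\in\mathcal{C}$ and
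\begin{equation}\label{eq:proj}
\ip{u_j-q}{y-sq-[a]}\le0\qquad\text{for all }j\ge0 .
\end{equation}

Let $y\in H_k$, and let $q\in H_{k+1}$ be the projection of $(y-[a])/s$ on the convex hull of $u_0,\dots,u_k$. Then \eqref{eq:proj} holds for $j\le k$, and coordinate $k$ of $q$ equals $\alpha\varepsilon r^k$ for some $\alpha\in[0,1]$. For $j>k$, the vector $u_j-u_k$ is orthogonal to $H_k$, and its coordinate $k$ equals $-\varepsilon r^{k+1}$. Summing a geometric series gives $-\ip{u_j}{[a]}=\varepsilon(1+r^{2j+1})/(1+r)$ for every $j$. Therefore, for $j>k$,
\[
\ip{u_j-u_k}{y-sq-[a]}=s\alpha\varepsilon^2r^{2k+1}-\frac{\varepsilon(r^{2k+1}-r^{2j+1})}{1+r}\le(s\alpha-1)\varepsilon^2r^{2k+1}\le0 .
\]
Adding \eqref{eq:proj} for the index $k$ gives \eqref{eq:proj} for $j$. So $(y-sq,q)$ is the response, and it lies in $H_{k+1}\times H_{k+1}$.
\end{proof}

The second lemma couples consecutive positions in disjoint pairs, in the spirit of \cite{WS}.

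\begin{lemma}\label{lem:block}
If $F_{p,q}\ge0$ on $(0,\infty)$, then some $h$ realizes $(p,q)$ and is an $s$-chain for all $s>0$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:angle}
(1-r^2)\|p\|\|q\|+(1+r^2)\ip pq\ge0 .
\end{equation}
This is trivial if $p$ or $q$ is zero, and otherwise follows by taking $t=\|p\|/\|q\|$.

Let $E_-$ be the span of $p/\|p\|-q/\|q\|$, or $\{0\}$ if $p$ or $q$ is zero, and let $E_+=E_-^\perp$. The components of $p$ and $q$ in $E_\pm$ have inner product $\frac12(\ip pq\pm\|p\|\|q\|)$. Split $H$ into orthogonal blocks. Block $0$ is the copy of $E_-$ at position $0$. For $j\ge1$, block $j$ is the sum of the copy of $E_+$ at position $j-1$ and the copy of $E_-$ at position $j$. Write $x^{(j)}$ for the component of $x$ in block $j$, and let $P=[p]$ and $Q=[q]$. For $j\ge1$, the number $\ip{P^{(j)}}{Q^{(j)}}$ is $r^{2j-2}/2$ times the left side of \eqref{eq:angle}, so it is nonnegative. Define
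\[
h(x)=\ip{Q^{(0)}}{x^{(0)}}+\sum_{j\ge1}\max\big\{0,\ \ip{Q^{(j)}}{x^{(j)}-P^{(j)}}\big\}.
\]
This function is convex and $\|Q\|$-Lipschitz, and $Q\in\partial h(P)$. Its proximal map acts on each block separately. For $j\ge1$ the origin minimizes the $j$th term, so a zero block is mapped to zero. If $y\in H_k$, then $y^{(j)}=0$ for $j>k$. The response is therefore supported on blocks $0,\dots,k$, which lie in $H_{k+1}$.
\end{proof}

The third lemma shows that these two constructions and their conjugates cover every pair allowed by \eqref{eq:admissible}.

\begin{lemma}\label{lem:split}
Let $d=\dim E\ge3$, let $\cS\subset(0,\infty)$ be a nonempty interval, and let $J=\bigcup_{s\in\cS}[(1-r^2)s,\ s/(1-r^2)]$. If $F_{p,q}\ge0$ on $J$, then some $h$ realizes $(p,q)$ and is an $s$-chain for all $s\in\cS$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}, we may assume that $F_{p,q}$ is negative somewhere on $(0,\infty)$. Then $\ip pq<0$ and $F_{p,q}(t)=\|q\|^2(t-\tau_1)(t-\tau_2)$ with $0<\tau_1<\tau_2$. Cauchy--Schwarz gives $\tau_1+\tau_2\le\eta\sqrt{\tau_1\tau_2}$, that is, $\tau_2\le\nu^2\tau_1$. The interval $J$ does not meet $(\tau_1,\tau_2)$, so there are two cases.

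\emph{Case $J\subset(0,\tau_1]$.} Define $b>0$, $a<0$, and $c\ge0$ by
\[
b^2=\|q\|^2\frac{\tau_2-\tau_1}{(\nu^2-1)\tau_1}\le\|q\|^2,\qquad a=-\nu\tau_1b,\qquad c^2=\|q\|^2-b^2 .
\]
Since $\eta\ge2$ and $d-1\ge2$, there are $p',q'\in\R^{d-1}$ with $\|p'\|=c\tau_1$, $\|q'\|=c$, and $\ip{p'}{q'}=-2c^2\tau_1/\eta$. Then
\[
F_{a,b}(t)=b^2(t-\tau_1)(t-\nu^2\tau_1),\qquad F_{p',q'}(t)=c^2(t-\tau_1)^2,\qquad F_{a,b}+F_{p',q'}=F_{p,q}.
\]
The coefficients of $F_{p,q}$ determine the Gram matrix of $(p,q)$. We can therefore identify $E$ isometrically with $\R\oplus\R^{d-1}$ so that $p=(a,p')$ and $q=(b,q')$. This splits $H$ and every $H_k$ accordingly.

Each $s\in\cS$ has $s/(1-r^2)\in J$, so $s\le(1-r^2)\tau_1=(1-r)^2|a/b|$. Take the function of Lemma~\ref{lem:scalar} on the first factor and that of Lemma~\ref{lem:block} on the second. Their separable sum has the required properties.

\emph{Case $J\subset[\tau_2,\infty)$.} We have $F_{q,p}(t)=t^2F_{p,q}(1/t)$, whose smaller root is $1/\tau_2$. Replacing $\cS$ by $1/\cS$ replaces $J$ by $1/J\subset(0,1/\tau_2]$. The first case gives a function $h_0$ that realizes $(q,p)$ and is a $(1/s)$-chain for all $s\in\cS$. Let $h=h_0^*$, which realizes $(p,q)$. A pair $(x,u)$ is the $s$-response of $h$ to $y$ exactly when $(u,x)$ is the $(1/s)$-response of $h_0$ to $y/s$. So $h$ is an $s$-chain for all $s\in\cS$.
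\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The map $\iota x=\sqrt{1-r^2}\,[x]$ is a linear isometry from $E$ into $H$. Apply Lemma~\ref{lem:split} to each pair $\sqrt{1-r^2}\,(p_i,q_i)$. This gives functions $h_i$ with $\iota q_i\in\partial h_i(\iota p_i)$, each of which is an $s$-chain for all $s\in\cS_i$.

Let $H'=H_K+\iota(E)$. It is the orthogonal sum of the $d$-dimensional spaces $Z_k=H_k\cap H_{k-1}^\perp$, for $1\le k\le K$, and $Z_{K+1}=H'\cap H_K^\perp$. Restrict each $h_i$ to $H'$. The relation $\iota q_i\in\partial h_i(\iota p_i)$ is preserved. So are the responses with steps in $\cS_i$ to points of $H_{K-1}$, because they lie in $H'\times H'$.

For a linear isometry $O:H'\to\R^n$, let $g_i$ be given by \eqref{eq:form} with $h_i\circ O^T$ in place of $h_i$. By Lemma~\ref{lem:form} and \eqref{eq:R}, this is an instance with the stated saddle point, for $\Phi=O\iota$. If $(x,u)$ is the $s$-response of $h_i$ to $O^Ty$, then the $s$-response of $h_i\circ O^T$ to $y$ is $(y-sOu,\ Ou)$, and the function value there is $h_i(x)$. By Section~\ref{sec:derivation}, these data determine the agent's answer, including its cost.

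We choose $O$ while the protocol runs. At the start of round $k$, the map $O$ is defined on $H_{k-1}$, and earlier answers determine the points $y_i^k$ and the steps of this round. Define $O$ on $Z_k$ so that its image is orthogonal to $O(H_{k-1})$ and to all $y_i^j$ with $j\le k$. All later extensions will also be orthogonal to these points. Hence $O^Ty_i^k$ lies in $H_{k-1}$ and is already determined. By the chain property, the response of $h_i$ lies in $H_k\times H_k$. The answers of round $k$ therefore depend only on the part of $O$ defined so far.

After round $K$, define $O$ on $Z_{K+1}$ with image orthogonal to $O(H_K)$, to all points $y_i^j$, and to $\zout$. All these choices are possible because $n\ge(K+1)d+MK+1$. On the resulting instance, the protocol makes exactly these queries and outputs $\zout$. The component of $z^*=O\iota z$ in $O(Z_{K+1})$ has norm $r^K\|z\|$, while that of $\zout$ is zero.
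\end{proof}

\end{document}
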